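\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{KL-learning: Global convergence for arbitrary costs, and when it fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
KL-learning is a stochastic approximation algorithm of Bierkens and Kappen for ergodic Kullback-Leibler control problems on $n$ states. Their analysis gives local stability in three special cases. We prove almost sure convergence from every positive initial value, for every cost function, when the invariant probabilities of the uncontrolled chain agree within a factor $1+1/O(n^3\log n)$. Under detailed balance any factor below $n/(n-1)$ suffices. For arbitrary chains we prove global convergence under explicit conditions on the costs. These results include the three original cases. Some restriction is necessary: the stability conjecture of Bierkens and Kappen fails for every $n\ge3$, and the algorithm may oscillate forever with probability one even when the factor is $1+160/n$.
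\end{abstract}

\maketitle

\section{Introduction}

Suppose we watch a Markov chain move through a finite set of states, and are told a cost after each move. From this one trajectory we wish to learn how the transition probabilities should be changed to make the average cost small. If changes are charged by their Kullback-Leibler divergence, the answer is given by the Perron-Frobenius eigenvector of a nonnegative matrix \cite{Tod}. The \emph{KL-learning} algorithm of Bierkens and Kappen \cite{BK} estimates this eigenvector with a few arithmetic operations per move. We ask whether the estimate converges.

The main theorem of \cite{BK} associates an ordinary differential equation (ODE) with a projected form of the algorithm, and proves that its equilibrium is locally stable in three cases. This does not yet give convergence. The authors ask for a global Lyapunov function, and conjecture that local stability always holds. We construct Lyapunov functions, prove almost sure convergence with or without projection, and disprove the conjecture. The principal condition for convergence does not involve the costs or the mixing time of the chain. It comes from a bound on the total variation of a positive linear system in terms of its dimension alone (Proposition~\ref{prop:variation}).

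The difficulty is that all states share one step size, so that frequently visited states learn faster. For equal rates the ODE is of the kind used in risk-sensitive learning \cite{Bor} and spectral ranking \cite{BMS}, and global convergence should be regarded as known. For unequal rates, Bierkens and Ran \cite{BR} found further cases of local stability. Coville and Fabre \cite{CF} treat equal rates and small perturbations of them in a related population model, with a tolerance that depends on the model. The linearized ODE also occurs in differential TD learning, where it is stable for small gain \cite{BWZ} but can be unstable otherwise, as Antrobius and Zhang \cite{AZ} showed with 25 states. Our counterexamples adapt their construction.

Sections~\ref{sec:control} and~\ref{sec:alg} recall the control problem and the algorithm. Section~\ref{sec:ode} reduces convergence to a question about the ODE. The main theorem is stated and proved in Section~\ref{sec:main}, apart from the counterexamples, which follow in Section~\ref{sec:examples}. We close with a discussion in Section~\ref{sec:discussion}.

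\section{Kullback-Leibler control problems}
\label{sec:control}

Let $Q=[q_{ij}]$ be an irreducible aperiodic transition matrix on $\{1,\dots,n\}$, $n\ge2$. Let $q=(q_i)$ be its invariant distribution and $D=\diag(q)$. Given real costs $c(j|i)$ and $\beta>0$, put
\[ w_{ij}=e^{-\beta c(j|i)},\qquad w_-=\min w_{ij},\qquad w_+=\max w_{ij},\qquad H=[h_{ij}]=[q_{ij}w_{ij}]. \]
Let $\lambda^*$ be the spectral radius of $H$. Let $z^*$ and $l$ be positive right and left eigenvectors, with $\|z^*\|_1=\lambda^*$. The optimal average cost is $-\beta^{-1}\log\lambda^*$, and the optimal transition matrix is
\[ P=[p_{ij}],\qquad p_{ij}=h_{ij}z^*_j/(\lambda^*z^*_i); \]
see \cite{Tod,BK}. We use three probability vectors,
\[ \nu=z^*/\lambda^*,\qquad \mu_i\propto l_iz_i^*,\qquad m_i=\sigma\mu_i/q_i, \]
where $\sigma$ is a normalizing constant. Then $\mu$ is invariant for $P$, and $m$ is invariant for the generator $L=D(P-I)$. Let $R$ be the least constant such that
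\begin{equation}\label{eq:R}
(\max f-\min f)^2\le \frac R2\sum_{i,j}\mu_ip_{ij}(f_j-f_i)^2\qquad\text{for all }f\in\R^n .
\end{equation}
It is finite by irreducibility.

Quotients and logarithms of vectors are taken entrywise. For $f>0$ we write $\kappa(f)=\max f/\min f$. Birkhoff's contraction theorem \cite{Bir}, applied to the matrix with rows $f^T$ and $\1^T$, says that for positive probability vectors $a,a'$,
\begin{equation}\label{eq:birkhoff}
\Big|\log\frac{a^Tf}{a'^Tf}\Big|\le\frac{\sqrt{\kappa(f)}-1}{\sqrt{\kappa(f)}+1}\,\log\kappa(a/a')\le\Big(1-\frac1{\kappa(f)}\Big)\log\kappa(a/a').
\end{equation}

\section{KL-learning}
\label{sec:alg}

Let $(x_k)$ be a trajectory of $Q$, and let $e_i$ denote the $i$-th unit vector. Starting from $z_0>0$, KL-learning computes
\begin{equation}\label{eq:alg}
\Delta_k=w_{x_{k-1}x_k}\frac{z_{k-1}(x_k)}{\lambda_{k-1}}-z_{k-1}(x_{k-1}),\qquad
z_k=z_{k-1}+\gamma_k\Delta_ke_{x_{k-1}},\qquad \lambda_k=\|z_k\|_1 .
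\end{equation}
The \emph{projected} algorithm, which is the one analyzed in \cite{BK}, replaces $\Delta_k$ by the larger of $\Delta_k$ and $(w_-/2-\lambda_{k-1})/\gamma_k$. The associated ODE is
\begin{equation}\label{eq:ode}
\dot z=\overline g(z):=D\big(Hz/\|z\|_1-z\big),\qquad z\ge0,\ z\ne0 .
\end{equation}
Its only equilibrium is $z^*$. The Jacobian there is $D(H-\lambda^*I-z^*\1^T)/\lambda^*$, which is similar to $D(P-I-\1\nu^T)$. The conjecture of \cite{BK} asserts that its eigenvalues have negative real parts.

In terms of $y=z/z^*$, equation \eqref{eq:ode} reads $\dot y=D(Py/\nu^Ty-y)$. Multiplying the vector field by $\nu^Ty$ only changes time along orbits, and gives
\begin{equation}\label{eq:normal}
y'=Ly+u\,Dy,\qquad u:=1-\nu^Ty=1-\|z\|_1/\lambda^* .
\end{equation}

\subsection{Heuristic motivation}
Equation \eqref{eq:normal} is a linear averaging process with a scalar feedback $u$. If the feedback were switched off now, then $\nu^Ty$ would follow the \emph{forecast} $s\mapsto\nu^Te^{sL}y$. When $D$ is a multiple of $I$, the feedback rescales the whole forecast by one factor. In general it also creates new oscillations in the forecast. We will measure these by total variation, and show that they cannot keep up with the damping.

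\section{Reduction to the differential equation by the ODE method}
\label{sec:ode}

The method is standard \cite{KY}. We give details because \eqref{eq:alg} is singular at $z=0$.

\subsection{Hypothesis}\label{hyp}
The matrix $Q$ is irreducible and aperiodic, and $z_0>0$. The step sizes $\gamma_k\in(0,1]$ are deterministic, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

\medskip
We interpolate sequences linearly, giving step $k$ the duration $\gamma_k$. A \emph{complete orbit} is a solution of \eqref{eq:ode}, defined on all of $\R$, that stays in a compact subset of $\{z\ge0,\,z\ne0\}$. Let $\cA$ be the union of all complete orbits. We use the same terms for \eqref{eq:normal}.

\subsection{Lemma (averaging)}\label{lem:avg}
\emph{Almost surely the following holds. Consider solutions of a recursion $\theta_k=\theta_{k-1}+\gamma_kf(\theta_{k-1},x_{k-1},x_k)$ on time windows that move to infinity. Suppose they remain in a compact set on which $f$ is continuous. Then their shifted interpolations have locally uniformly convergent subsequences, and every limit solves $\dot\theta=\sum_{i,j}q_iq_{ij}f(\theta,i,j)$.}

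\emph{Proof.} Fix $i,j$. Put $\xi_k=1_{\{x_{k-1}=i,\,x_k=j\}}-q_iq_{ij}$ and $\cF_k=\sigma(x_0,\dots,x_k)$. Geometric ergodicity gives $|\E[\xi_k|\cF_{k-r}]|\le C\alpha^r$ for some $\alpha<1$. As in \cite{McL}, write
\[ \xi_k=\E[\xi_k|\cF_0]+\sum_{r=0}^{k-1}\big(\E[\xi_k|\cF_{k-r}]-\E[\xi_k|\cF_{k-r-1}]\big). \]
For fixed $r$ the summands are martingale differences in $k$, bounded by $2C\alpha^r$. By the inequalities of Doob and Minkowski, the $L^2$ norm of $\sup_N|\sum_{k=K}^N\gamma_k\xi_k|$ tends to zero as $K\to\infty$. So $\sum\gamma_k\xi_k$ converges almost surely.

On this event the indicator of the transition $(i,j)$, as a step function of time, has shifts that converge weak-$*$ to $q_iq_{ij}$. The interpolations are uniformly Lipschitz. We may therefore use the Arzel\`a-Ascoli theorem and pass to the limit in the integrated recursion. \qed

\subsection{Lemma (the attractor)}\label{lem:attr}
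\emph{The set $\cA$ is a compact subset of $(0,\infty)^n$. If $\cA=\{z^*\}$, then $z^*$ is globally asymptotically stable for \eqref{eq:ode}.}

\emph{Proof.} Since $q^TQ=q^T$, the function $\lambda=\|z\|_1$ satisfies
\begin{equation}\label{eq:lambda}
(w_-/\lambda-1)\,q^Tz\le\dot\lambda\le(w_+/\lambda-1)\,q^Tz .
\end{equation}
Following a complete orbit backwards shows that $w_-\le\lambda\le w_+$ on it. For $0<a\le w_-$ and $b\ge w_+$, the compact set $\{z\ge0:a\le\lambda\le b\}$ is forward invariant. Its images under the flow decrease to $\cA$. Hence $\cA$ is compact and attracts each such set uniformly. Together with continuous dependence on initial values, this gives the last claim. Finally, $z(t)\ge e^{D(H/w_+-I)}z(t-1)>0$ on a complete orbit, by irreducibility. \qed

\subsection{Proposition (limit points)}\label{prop:limit}
\emph{Under Hypothesis~\ref{hyp}, almost surely, the projection (if present) acts finitely often, $(z_k)$ is bounded, and every limit point of $(z_k)$ lies on a complete orbit consisting of limit points.}

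\emph{Proof.} An unprojected update is a convex combination of the old entry and a number in $(0,w_+]$. A projected update is larger, and results in $\lambda_k=\epsilon:=w_-/2$. Thus $0<z_k(i)\le\max(w_+,\|z_0\|_\infty)$.

In the projected algorithm $\lambda_k\ge\epsilon$ for $k\ge1$, so the $\Delta_k$ are bounded. Projection only increases them. By the proof of Lemma~\ref{lem:avg}, any limit of shifted interpolations satisfies the left inequality in \eqref{eq:lambda} almost everywhere on $\R$, which forces $\lambda\ge w_-$. So $\liminf\lambda_k\ge w_->\epsilon$, and the projection acts finitely often.

In the unprojected algorithm, choose $\tau$ with $e^{\tau\min q}=3$. Divide the steps into consecutive blocks of duration between $\tau$ and $\tau+1$. Suppose $\lambda_k\le\epsilon$ throughout a block. Then $z_k\ge\zeta_k$ in that block, where $\zeta_k$ has the same starting value and obeys \eqref{eq:alg} with $\lambda_{k-1}$ replaced by $\epsilon$. This recursion is linear. Its ODE $\dot\zeta=D(H/\epsilon-I)\zeta$ satisfies $\frac d{dt}\|\zeta\|_1\ge(\min q)\|\zeta\|_1$. By homogeneity and Lemma~\ref{lem:avg}, $\|\zeta_k\|_1$ at least doubles over every sufficiently late block, whatever its nonnegative starting value. Also $\lambda_k\ge(1-\gamma_k)\lambda_{k-1}$, so $\lambda_k$ loses at most a factor $e^{2(\tau+1)}$ within a late block. The values $a_j$ of $\lambda_k$ at the ends of late blocks therefore satisfy
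\[ a_{j+1}\ge\min(2a_j,\ \epsilon e^{-2(\tau+1)}). \]
Hence $\liminf\lambda_k>0$. In both cases Lemma~\ref{lem:avg} now applies to \eqref{eq:alg} and gives the last claim. \qed

\section{Theoretical analysis of KL-learning}
\label{sec:main}

\subsection{Theorem (convergence of KL-learning)}\label{thm}
\emph{There is an absolute constant $C_0$ for which the following holds. Consider KL-learning, with or without projection, under Hypothesis~\ref{hyp}.}
\begin{itemize}
\item[(a)] \emph{Almost surely the projection acts finitely often, the iterates stay in a (random) compact subset of $(0,\infty)^n$, and}
\[ \text{\emph{either}}\quad(z_k,\lambda_k)\to(z^*,\lambda^*)\qquad\text{\emph{or}}\qquad\liminf\lambda_k<\lambda^*<\limsup\lambda_k. \]
\item[(b)] \emph{The point $z^*$ is globally asymptotically stable for \eqref{eq:ode}, and $(z_k,\lambda_k)\to(z^*,\lambda^*)$ almost surely, in each of the following cases:}
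\begin{itemize}
\item[(i)] \emph{$\kappa(q)<1+1/(C_0n^3\log n)$, with arbitrary $c$ and $\beta$;}
\item[(ii)] \emph{$\kappa(q)<n/(n-1)$, and $P$ satisfies detailed balance;}
\item[(iii)] $R\,(\kappa(q)-1)(\kappa(l/q)-1)<1$;
\item[(iv)] $R\,(\kappa(l)-1)^2<4\kappa(l)$;
\item[(v)] \emph{$2h_{ij}\ge z_i^*$ for all $i,j$;}
\item[(vi)] \emph{$H>0$, and $\max_jh_{ij}<9\min_jh_{ij}$ for all $i$;}
\item[(vii)] \emph{$c(j|i)=c(i)$, and there is a state $g$ with $e^{-\beta(c(i)-c(g))}<q_{gg}^2/(12n)$ for all $i\ne g$;}
\item[(viii)] $n=2$.
\end{itemize}
\item[(c)] \emph{For every $n\ge3$ there are $Q$ and $c$ such that $D(H-\lambda^*I-z^*\1^T)$ has an eigenvalue with positive real part. For these, with $\gamma_k=ak^{-\alpha}$, $0<a\le1$, $\frac12<\alpha\le1$, the second alternative in (a) occurs almost surely. For $n\ge80$ one may in addition have $\kappa(q)\le1+160/n$.}
\end{itemize}

\emph{Proof.} For (a), by Lemma~\ref{lem:attr} and Proposition~\ref{prop:limit}, only the dichotomy remains. Suppose $\limsup\lambda_k\le\lambda^*$. Then $u\ge0$ on every complete orbit consisting of limit points. Since $(m^Ty)'=\sigma u\,\mu^Ty$, Lemma~\ref{lem:criterion} applies with $V=-m^Ty$, and $z^*$ is the only limit point. If $\liminf\lambda_k\ge\lambda^*$, use $V=m^Ty$.

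For (b) it suffices to show that $\cA=\{z^*\}$. In cases (i) and (ii) this follows from Propositions~\ref{prop:forecast} and~\ref{prop:variation}, since detailed balance of $P$ makes $L$ self-adjoint in $L^2(m)$. The other cases are Propositions~\ref{prop:entropy}, \ref{prop:extreme} and~\ref{prop:two}. Part (c) is proved in Section~\ref{sec:examples}. \qed

\subsection{Remark}
The three cases of local stability in \cite[Theorem 5.2]{BK} are $\kappa(q)=1$, $\kappa(l)=1$ and $n=2$. They are contained in (i), (iv) and (viii). Local stability when $l\propto q$, and under (v), follows from \cite[Theorem 2.7, Corollary 2.14]{BR}; it becomes global by (iii) and (v).

The matrix $P$ satisfies detailed balance whenever $Q$ does and the costs are state costs or symmetric \cite[Proposition 2.2]{BK}. For any fixed $Q$ and $c$, condition (iii) holds for all small $\beta$, because $l/q$ tends to a constant vector and $R$ stays bounded as $\beta\downarrow0$. Condition (vii) holds for all large $\beta$ if there is a unique cheapest state and the chain can remain in it.

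\subsection{Lemma}\label{lem:criterion}
\emph{Let $y$ be a complete orbit of \eqref{eq:normal}. Suppose that $V$ is continuous on $\cA$, that $\delta>0$, and that $V(y(b))-V(y(a))\le-\delta\int_a^bu^2$ for all $a<b$. Then $y\equiv\1$.}

Since $u$ is bounded, the same holds with $|u|$ in place of $u^2$.

\emph{Proof.} A complete orbit with $u\equiv0$ is a bounded solution of $y'=Ly$ on $\R$. As $e^{sL}\to\1m^T$, it is a multiple of $\1$, and so equals $\1$.

For the given orbit $\int_\R u^2<\infty$, because $V$ is bounded. So every limit of its time shifts towards $\pm\infty$ has $u\equiv0$, and $y(t)\to\1$ as $t\to\pm\infty$. Therefore $\delta\int_\R u^2\le V(\1)-V(\1)=0$. \qed

\medskip
We write $\Var$ for total variation, over $[0,\infty)$ unless an interval is indicated.

\subsection{Proposition (a Lyapunov function from the forecast)}\label{prop:forecast}
\emph{Suppose that the function $s\mapsto\nu^Te^{sL}v/\nu^Te^{sL}y$ has variation at most $\Lambda$ whenever $y>0$ and $0\le v\le y$. If $\Lambda(\kappa(q)-1)<1$, then $\cA=\{z^*\}$.}

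\emph{Proof.} Along a complete orbit put
\[ \psi(s,t)=\log\nu^Te^{sL}y(t),\qquad \phi=\partial_s\psi,\qquad r(s,t)=\frac{\nu^Te^{sL}Dy(t)}{\nu^Te^{sL}y(t)}, \]
and define
\[ W(y(t))=|\psi(0,t)|+\int_0^\infty|\phi(s,t)|\,ds . \]
The functions $\phi$, $\partial_s\phi$ and $\partial_sr$ decay exponentially in $s$, uniformly on $\cA$. In particular $W$ is continuous on $\cA$.

By \eqref{eq:normal}, $\partial_t\psi=\phi+ur$. Hence $\partial_t\phi=\partial_s\phi+u\,\partial_sr$, and $\partial_t|\phi|\le\partial_s|\phi|+|u||\partial_sr|$ almost everywhere. Integration over $s$ gives, for almost all $t$,
\[ \frac d{dt}\int_0^\infty|\phi|\,ds\le-|\phi(0,t)|+|u|\Var r(\cdot,t). \]
The sign of $\psi(0,t)=\log(1-u)$ is opposite to that of $u$. Therefore
\[ \frac d{dt}|\psi(0,t)|\le|\phi(0,t)|-|u|\,r(0,t). \]
Now $r\ge\min q$, and $Dy=(\min q)y+(\max q-\min q)v$ with $0\le v\le y$. Adding the two inequalities gives
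\[ W'\le-(\min q)\big(1-\Lambda(\kappa(q)-1)\big)|u| , \]
and Lemma~\ref{lem:criterion} applies. \qed

\medskip
To bound $\Lambda$ we need a Rolle-type count of zeros, of a classical kind \cite[Part V]{PS}.

\subsection{Lemma}\label{lem:zeros}
\emph{Let $Z$ be a finite multiset of complex numbers, invariant under conjugation. A nonzero real solution of $\prod_{\zeta\in Z}(\frac d{dt}-\zeta)\varphi=0$ has fewer than $\sum_{\zeta\in Z}(1+|\Im\zeta|\,|I|/\pi)$ zeros in an interval $I$. Here $0\cdot\infty=0$.}

\emph{Proof.} By Rolle's theorem, applying a real factor lowers the number of zeros by at most one. For a conjugate pair, cut $I$ into $1+\lfloor|\Im\zeta||I|/\pi\rfloor$ pieces shorter than $\pi/|\Im\zeta|$. On each piece the corresponding second order operator has a positive solution, so it is a product of two real first order operators. It therefore removes at most two zeros per piece.

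Apply the factors in turn until the next one would give the zero function. The function reached has no zeros if that factor is real, and at most one per piece otherwise. \qed

\subsection{Proposition (variation of a positive linear system)}\label{prop:variation}
\emph{Let $A$ be a real $n\times n$ matrix with nonnegative off-diagonal entries, $n\ge2$. Let $\nu>0$, $y>0$ and $0\le v\le y$. Put $F(t)=\nu^Te^{tA}y$, $G(t)=\nu^Te^{tA}v$ and $r=G/F$. Then}
\[ \Var r\le C_0n^3\log n \]
\emph{with $C_0$ absolute. If $A$ has real spectrum, then $\Var r\le n-1$.}

\emph{Proof.} The variation of $r$ is the integral over $\theta$ of the number of solutions of $r=\theta$. We have $0\le r\le1$, so Lemma~\ref{lem:zeros}, applied to $G-\theta F$, settles the case of real spectrum. This includes $n=2$.

Let $n\ge3$. Variation is lower semicontinuous under pointwise limits, so we may assume that all off-diagonal entries are positive. We will show that an oscillating mode becomes negligible \emph{relative to $F$} after $O(n^2\log n)$ periods. The letter $B$ denotes a bound of the form $n^{Cn}$, with $C$ absolute, which may change from line to line. A hat denotes the Laplace transform.

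\smallskip\emph{Step 1: decomposition.}
Put $A_1=A$. Given a principal submatrix $A_k$, let $\rho_k$ be its largest real eigenvalue. Then $A_k-\rho_kI$ is diagonally similar to the generator of an irreducible chain. Choose a state $x$ of stationary mass at least $1/n$, and delete it to obtain $A_{k+1}$. Padding exponentials with zeros, so that $e^{tA_{n+1}}=0$, define
\[ f_k(t)=e^{-\rho_kt}\nu^T(e^{tA_k}-e^{tA_{k+1}})y , \]
and define $g_k$ likewise with $v$ in place of $y$. Then
\[ 0\le g_k\le f_k,\qquad F=\sum_{k=1}^ne^{\rho_kt}f_k,\qquad G=\sum_{k=1}^ne^{\rho_kt}g_k . \]

Fix $k$. Let $\Pi_1,\Pi_2$ be the characteristic polynomials of $A_k-\rho_kI$ and $A_{k+1}-\rho_kI$, and let $\mathcal R(s),\mathcal R'(s)$ be their resolvents, padded with zeros. The Schur complement formula gives
\[ \mathcal R_{ij}-\mathcal R'_{ij}=\mathcal R_{ix}\mathcal R_{xj}/\mathcal R_{xx},\qquad \mathcal R_{xx}=\Pi_2/\Pi_1 . \]
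The ratio $\mathcal R_{ix}/\mathcal R_{xx}$ equals $1$ for $i=x$, and $\sum_j\mathcal R'_{ij}A_{jx}$ otherwise. So it is the transform of a nonnegative measure, and the same holds for $\mathcal R_{xj}/\mathcal R_{xx}$. Consequently $f_k=h*p$, where $h$ is a nonnegative measure and $p(t)=(e^{t(A_k-\rho_kI)})_{xx}$. Moreover
\[ \hat f_k=\frac N{\Pi_1\Pi_2},\qquad \hat h=\frac N{\Pi_2^2},\qquad N=(\nu^T\Pi_1\mathcal Re_x)(e_x^T\Pi_1\mathcal Ry). \]

Each principal submatrix of $A_k-\rho_kI$ has its spectrum in $\Re\zeta\le0$, so its characteristic polynomial has nonnegative coefficients. An entry of the adjugate $\Pi_1\mathcal R$ is a sum, over self-avoiding paths, of the path weight times the characteristic polynomial of the complementary submatrix. Hence $N$ has nonnegative coefficients. The same holds for the numerator of $\hat g_k$.

\smallskip\emph{Step 2: a lower bound on $f_k$.}
We first show that $e^{1-n}\le p\le1$; compare \cite{Blo}. For $k=n$ we have $p=1$. Otherwise, construct the chain from a Poisson process whose rate $a$ is the exit rate of $x$. Attach an independent excursion length $\xi$ to each point, and discard points that fall within a running excursion. The chain is at $x$ at time $t$ if none of the attached intervals covers $t$. This has probability at least $e^{-a\E\xi}$. The stationary mass of $x$ is $1/(1+a\E\xi)\ge1/n$, so the bound follows.

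Nonnegativity of the coefficients gives $\hat h(\theta s)\ge\theta^{-2n}\hat h(s)$ for $\theta\ge1$ and $s>0$. Therefore
\[ \hat h(4n/t)\le h([0,t])+e^{-2n}\hat h(2n/t)\le h([0,t])+(2/e)^{2n}\hat h(4n/t), \]
and so $h([0,t])\ge\frac12(4n)^{-2n}\hat h(1/t)$. Also $f_k(t)\ge e^{1-n}h([0,t])$ and $\hat f_k(1/t)\le t\,\hat h(1/t)$. We conclude that
\begin{equation}\label{eq:tauber}
\hat f_k(1/t)\le B\,t f_k(t)\qquad(t>0).
\end{equation}

\smallskip\emph{Step 3: contour estimates.}
By the Dmitriev-Dynkin inequality \cite{DD,KS}, an eigenvalue $\zeta$ of a nonnegative matrix of order at most $n$, with spectral radius $\rho$, satisfies $\Re\zeta+|\Im\zeta|\tan(\pi/n)\le\rho$. After a shift, this places the multiset $Z$ of zeros of $\Pi_1\Pi_2$ in the sector $\{|\arg\zeta|\ge\frac\pi2+\frac\pi n\}\cup\{0\}$. For $|s|\ge1/t$, nonnegativity of the coefficients and \eqref{eq:tauber} give
\begin{equation}\label{eq:complex}
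|\hat g_k(s)|\le\hat g_k(|s|)\prod_{\zeta\in Z}\frac{|s|+|\zeta|}{|s-\zeta|}\le B\,tf_k(t)\Big(1+\frac{2|s|}{\dist(s,Z)}\Big)^{2n}.
\end{equation}

Put $\vartheta=\frac\pi2+\frac\pi{2n}$. If $|\arg s|\le\vartheta$, then $\dist(s,Z)\ge|s|/n$. If $|\arg s|\ge\vartheta$, then $\Re s\le-|s|/n$. Invert the transform along the rays $\arg s=\pm\vartheta$, $|s|\ge1/t$, joined by the arc $|s|=1/t$ through the positive axis. By \eqref{eq:complex}, and its special case $v=y$,
\begin{equation}\label{eq:deriv}
t|g_k'(t)|+t|f_k'(t)|\le Bf_k(t).
\end{equation}

Now let $\omega>0$. The matrices $A_1,\dots,A_n$ have at most $n^2$ eigenvalues in all. So there is $\eta\in[\omega/2,\omega)$ at distance at least $\omega/(8n^2)$ from $|\Im\zeta|$ for each of them. For an exponential polynomial $\varphi$, let $\varphi^\sharp$ be the sum of its terms whose exponents satisfy $|\Im\zeta|>\eta$. By the residue theorem, $g_k^\sharp(t)$ is the integral of $e^{st}\hat g_k(s)/(2\pi i)$ around the two regions $\{|\Im s|\ge\eta,\ |\arg s|\ge\vartheta\}$. Their boundary consists of four half-lines, on which
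\[ |s|\ge\omega/2,\qquad\Re s\le-|s|/n,\qquad\dist(s,Z)\ge\omega/(8n^2). \]
Suppose $\omega t\ge4n^2$. On these half-lines the last factor in \eqref{eq:complex} is at most
\[ (18n^2|s|/\omega)^{2n}\le Be^{2n|s|/\omega}\le Be^{t|s|/(2n)} . \]
Hence
\begin{equation}\label{eq:sharp}
|g_k^\sharp(t)|+t|(g_k^\sharp)'(t)|\le B\,tf_k(t)\int(1+t|s|)e^{-t|s|/(2n)}|ds|\le Be^{-\omega t/(8n)}f_k(t).
\end{equation}
The same bound holds for $f_k^\sharp$.

\smallskip\emph{Step 4: discarding the fast oscillations.}
Let $\|\varphi\|_t=\sup_{[t,2t]}|\varphi|+\Var_{[t,2t]}\varphi$. This norm is submultiplicative. Put $a_k=e^{\rho_kt}f_k/F$ and $\theta_{kj}=\log(a_k/a_j)$. Then
\[ a_k'=\sum_ja_ka_j\theta_{kj}',\qquad a_ka_j\le S'(\theta_{kj}),\qquad\text{where }S(\theta)=1/(1+e^{-\theta}). \]
By \eqref{eq:deriv}, $\theta_{kj}'$ differs from the constant $\rho_k-\rho_j$ by at most $B/t$. So $|\theta'_{kj}|\le\pm\theta'_{kj}+B/t$ with a fixed sign. Since $S$ and $S'$ take values in $[0,1]$, integration gives $\|a_k\|_t\le B$.

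The $\rho_k$ are real, so $G^\sharp/F=\sum_ka_kg_k^\sharp/f_k$, and similarly for $F^\sharp/F$. Also $r=\sum_ka_kg_k/f_k$. By \eqref{eq:deriv} and \eqref{eq:sharp},
\[ \|r\|_t\le B,\qquad\|G^\sharp/F\|_t+\|F^\sharp/F\|_t\le Be^{-\omega t/(8n)}\qquad(\omega t\ge4n^2). \]
Let $T=C_1n^2\log n$ with $C_1$ a large absolute constant, and let $t\ge T/\omega$. Then $\|F^\sharp/F\|_t\le\frac12$. The function $r_\omega=(G-G^\sharp)/(F-F^\sharp)$ satisfies
\[ r_\omega-r=\frac{rF^\sharp/F-G^\sharp/F}{1-F^\sharp/F},\qquad\text{so}\qquad\|r_\omega-r\|_t\le Be^{-\omega t/(8n)}. \]
Sum over $t=2^iT/\omega$, $i\ge0$. If $C_1$ is large enough, the supremum of $|r_\omega-r|$ and the variation of $r_\omega-r$ on $[T/\omega,\infty)$ are both at most $1$.

\smallskip\emph{Step 5: counting.}
Let $\omega_1>\dots>\omega_J$ be the positive imaginary parts of eigenvalues of $A$, and put $\omega_0=\infty$, $\omega_{J+1}=0$. Let $I_j=[T/\omega_j,T/\omega_{j+1})$ for $0\le j\le J$, and $r_\infty=r$. On $I_j$ the function $r_{\omega_j}$ takes values in $[-1,2]$. Its numerator and denominator involve only eigenvalues $\zeta$ of $A$ with $|\Im\zeta|<\omega_j$. By Lemma~\ref{lem:zeros}, counting eigenvalues with multiplicity,
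\[ \Var_{I_j}r\le1+3\sum_{|\Im\zeta|<\omega_j}\big(1+|\Im\zeta|\,|I_j|/\pi\big). \]
The intervals for which a given nonreal $\zeta$ is counted have total length $T/|\Im\zeta|$. Hence
\[ \Var r\le(J+1)(1+3n)+3nT/\pi=O(n^3\log n). \qed \]

\medskip
The next Lyapunov function is a weighted form of the classical one for Lotka-Volterra systems \cite{Goh}.

\subsection{Proposition (an entropic Lyapunov function)}\label{prop:entropy}
\emph{In cases (iii) and (iv) of Theorem~\ref{thm}(b), $\cA=\{z^*\}$.}

\emph{Proof.} Put $M=m^Ty$, $a=\mu^Ty/M$, $b=\nu^Ty/M$ and $E=\sum_{i,j}\mu_ip_{ij}y_j/y_i-1$. For $\theta>0$ let
\[ V=M-\log M+\theta(\log M-m^T\log y). \]
By \eqref{eq:normal}, $M'=\sigma uaM$ and $(m^T\log y)'=\sigma(E+u)$. Substitute $M=(1-u)/b$ and write $\tilde u=u\sqrt{a/b}$. This gives
\[ V'/\sigma=-\tilde u^2+\tilde uX-\theta E,\qquad X=\sqrt a\,(b^{-1/2}-b^{1/2})-\theta\sqrt b\,(a^{-1/2}-a^{1/2}). \]
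If $X^2\le4\theta(1-\delta)E$ on $\cA$ for some $\delta\in(0,1)$, then $V'\le-\sigma\delta\tilde u^2$, and Lemma~\ref{lem:criterion} applies. It remains to find such $\theta$ and $\delta$.

Let $\omega=1-1/\kappa(y)$. Invariance of $\mu$ gives $E=\sum\mu_ip_{ij}\varphi(y_j/y_i)$, where
\[ \varphi(x)=x-1-\log x\ge\frac{(x-1)^2}{2\max(1,x)^2}. \]
By \eqref{eq:R}, therefore, $E\ge\omega^2/R$.

Put $\kappa_1=\kappa(q)$, $\kappa_2=\kappa(l)$ and $\kappa_3=\kappa(l/q)$. These equal $\kappa(\mu/m)$, $\kappa(\mu/\nu)$ and $\kappa(\nu/m)$. By \eqref{eq:birkhoff},
\[ |\log a|\le\omega\log\kappa_1,\qquad|\log(a/b)|\le\omega\log\kappa_2,\qquad|\log b|\le\omega\log\kappa_3 . \]
By convexity of $\sinh$, a bound $|\log x|\le\omega\log\kappa$ implies $|x^{1/2}-x^{-1/2}|\le\omega(\kappa-1)/\sqrt\kappa$.

In case (iv) take $\theta=1$. Then $X=\sqrt{a/b}-\sqrt{b/a}$, so $X^2\le ER(\kappa_2-1)^2/\kappa_2$, as required. In case (iii) use $|X|\le\omega(\alpha_1+\theta\alpha_2)$, where
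\[ \alpha_1=\sqrt{\kappa_1/\kappa_3}\,(\kappa_3-1),\qquad\alpha_2=\sqrt{\kappa_3/\kappa_1}\,(\kappa_1-1). \]
The infimum of $(\alpha_1+\theta\alpha_2)^2/(4\theta)$ over $\theta>0$ is $\alpha_1\alpha_2$, which is less than $1/R$ by assumption. \qed

\subsection{Proposition}\label{prop:extreme}
\emph{In cases (v), (vi) and (vii) of Theorem~\ref{thm}(b), $\cA=\{z^*\}$.}

\emph{Proof.} Write $\tilde z=z/\|z\|_1$. At a point where $z_i$ attains its maximum or minimum over $\cA$, we have $\dot z_i=0$. That is,
\begin{equation}\label{eq:extreme}
z_i=(H\tilde z)_i,\qquad\text{or equivalently}\qquad y_i=(Py)_i/\nu^Ty .
\end{equation}

(v) The assumption says that $2P=\1\nu^T+P_1$ with $P_1$ stochastic. Let $y_-$ and $y_+$ be the least and greatest value of any coordinate of $y$ on $\cA$, and suppose $y_-<y_+$. Where $y_-$ is attained, \eqref{eq:extreme} gives $2y_-\ge1+y_-/y_+$. Where $y_+$ is attained we have $\nu^Ty>y_-$, so $2y_+<1+y_+/y_-$. Thus $2\ge1/y_-+1/y_+>2$, a contradiction.

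(vi) Let $\delta$ be the maximum of $\log\kappa(z/z')$ over $z,z'\in\cA$. By \eqref{eq:extreme} and \eqref{eq:birkhoff}, there is $\tau<\frac12$ such that each $\log z_i$ varies by at most $\tau\delta$ on $\cA$. Hence $\delta\le2\tau\delta$. So $\delta=0$, and each $z_i$ is constant on $\cA$.

(vii) Adding a constant to the costs only rescales $z$, so assume $c(g)=0$. Let $\epsilon=\max_{i\ne g}e^{-\beta c(i)}$. By \eqref{eq:extreme}, $z_i\le\epsilon$ on $\cA$ for $i\ne g$. At the minimum of $z_g$, \eqref{eq:extreme} gives $\|z\|_1\ge q_{gg}$. So $z_g\ge q_{gg}-n\epsilon\ge q_{gg}/2$ on $\cA$.

Let $\delta$ be the $\ell^1$ diameter of $\{\tilde z:z\in\cA\}$. By \eqref{eq:extreme}, $z_g$ varies by at most $\delta$, and every other $z_i$ by at most $\epsilon\delta$. Hence $z_i/z_g$ varies by at most $6\epsilon\delta/q_{gg}^2$. Normalization is $2$-Lipschitz on vectors of $\ell^1$ norm at least one, so $\delta\le12n\epsilon\delta/q_{gg}^2$. Thus $\delta=0$, and each $z_i$ is constant on $\cA$. \qed

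\subsection{Proposition}\label{prop:two}
\emph{If $n=2$, then $\cA=\{z^*\}$.}

\emph{Proof.} In the coordinates $\log y_i$, the vector field \eqref{eq:normal} has divergence
\[ -\sum_iq_i\Big(\nu_iy_i+\sum_{j\ne i}p_{ij}y_j/y_i\Big)<0 . \]
So there is no periodic orbit. The equilibrium is a sink, because $D(P-I-\1\nu^T)$ has negative trace and determinant $q_1q_2(p_{12}+p_{21})>0$. By the Poincar\'e-Bendixson theorem, the backward limit set of a complete orbit contains this sink. The orbit is therefore the sink itself. \qed

\section{Examples of non-convergence}
\label{sec:examples}

We prove Theorem~\ref{thm}(c). As in \cite{AZ}, we take a cycle and use holding probabilities to set the visit frequencies. Let $(Cx)_i=x_{i+1}$, with indices modulo $n$. Given a vector $d$ with entries greater than $1$ and a positive probability vector $\nu$, put
\[ Q=I+\tfrac12\diag(d)^{-1}(C-I),\qquad P=I+\diag(d)^{-1}(C-I). \]
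Choose the costs so that $w_{ij}=\nu_ip_{ij}/(\nu_jq_{ij})$ whenever $q_{ij}>0$. Then $q\propto d$, $\lambda^*=1$, $z^*=\nu$, and $P$ is the optimal transition matrix. The Jacobian of \eqref{eq:ode} at $z^*$ is similar to a positive multiple of
\[ J=C-I-d\nu^T . \]

\subsection{Example: instability for every $n\ge3$}\label{ex:one}
Let $b_1=6^n$, and $b_i=\binom n{i-1}-2>0$ for $2\le i\le n$. Put $K=\sum b_i$, $\nu=b/K$ and $d=2\cdot\1+Ke_n$. Then $\nu^TC^jd=2+b_{n-j}$ for $0\le j<n$. With $x=s+1$ we have $\adj(xI-C)=\sum_{j=0}^{n-1}x^{n-1-j}C^j$, so
\[ \det(sI-J)=x^n-1+\sum_{j=0}^{n-1}(2+b_{n-j})x^{n-1-j}=(s+2)^n+6^n . \]
The root $-2+6e^{i\pi/n}$ has real part at least $1$. For $n=3$ the data are $d=(2,2,220)$ and $\nu=(216,1,1)/218$, and the eigenvalues are $-8$ and $1\pm3\sqrt3\,i$.

\subsection{Example: almost uniform visit frequencies}\label{ex:two}
Let $n\ge80$, $\epsilon=40/n$ and $\vartheta=2\pi/n$. Put
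\[ d_j=4(1+\epsilon\cos\vartheta j),\qquad\nu_j=(1+\tfrac12\sin\vartheta j)/n . \]
Then $\kappa(q)\le1+4\epsilon=1+160/n$. With $a=1-\cos\vartheta$ and $b=\sin\vartheta$,
\[ \nu^Te^{t(C-I)}d=4-\epsilon e^{-at}\sin bt . \]
A number $s$ with $\Re s>0$ is an eigenvalue of $J$ if and only if $1+\nu^T((s+1)I-C)^{-1}d=0$. Since $a^2+b^2=2a$, this equation is
\[ (s+4)(s^2+2as+2a)-\epsilon bs=0 . \]
The coefficient of $s$ is $b(10\tan(\pi/n)-\epsilon)<0$. A real monic polynomial with a negative coefficient has a root with positive real part, so $J$ is unstable.

\subsection{Proposition}
\emph{In Examples~\ref{ex:one} and~\ref{ex:two}, with step sizes as in Theorem~\ref{thm}(c), the event $\{z_k\to z^*\}$ has probability zero.}

Together with Theorem~\ref{thm}(a), this proves Theorem~\ref{thm}(c).

\emph{Proof.} We use the following special case of \cite[Theorem 2.2.4 and Remark 2.12]{RT}. Let
\[ X_k=X_{k-1}+\gamma_k(\overline g(X_{k-1})+\varepsilon_k+r_k) \]
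be adapted, with bounded martingale differences $\varepsilon_k$, with $\sum\gamma_k^2<\infty$ and $\gamma_{k+1}/\gamma_k\to1$. Let $\overline g$ be $C^2$ near a zero $z^*$ at which its Jacobian has an eigenvalue with positive real part. Write $\varepsilon_k^+$ for the spectral projection of $\varepsilon_k$ on the unstable subspace. Suppose that on the event $\{X_k\to z^*\}$, for some fixed $N$,
\[ \sum|r_k|^2<\infty,\qquad\liminf_k\E\Big[\sum_{i=1}^N|\varepsilon_{k+i}^+|^2\,\Big|\,\cF_k\Big]>0 . \]
Then this event has probability zero.

Put $f(z,i,j)=(w_{ij}z_j/\|z\|_1-z_i)e_i$ and $\overline f(z,i)=\sum_jq_{ij}f(z,i,j)$. We remove the Markov dependence in the usual way \cite{BMP}, using the solution
\[ U(z,i)=\sum_{r\ge0}\Big(\sum_j(Q^r)_{ij}\overline f(z,j)-\overline g(z)\Big) \]
of the Poisson equation. It is bounded along the iterates and smooth near $z^*$. It vanishes at $z^*$, because $\overline f(z^*,\cdot)=0$. Define $X_k=z_k+\gamma_{k+1}U(z_k,x_k)$ and
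\[ \varepsilon_k=f(z_{k-1},x_{k-1},x_k)+U(z_{k-1},x_k)-U(z_{k-1},x_{k-1})-\overline g(z_{k-1}). \]
The $\varepsilon_k$ are bounded martingale differences, and $X_k\to z^*$ if and only if $z_k\to z^*$. Extend $\overline g$ by zero outside its domain, and define $r_k$ by the recursion for $X_k$. Except at the finitely many projection steps,
\[ r_k=\overline g(z_{k-1})-\overline g(X_{k-1})+\frac{\gamma_{k+1}}{\gamma_k}U(z_k,x_k)-U(z_{k-1},x_k). \]
On the event of convergence this is $O(\gamma_k+1/k)$, which is square summable.

On that event, for large $k$, the next $n$ iterates are close to $z^*$ whatever moves are made. A move from $i$ to $i+1$ then produces a noise term close to
\[ f(z^*,i,i+1)=z_i^*(p_{i,i+1}/q_{i,i+1}-1)e_i=z_i^*e_i . \]
With conditional probability $\prod_iq_{i,i+1}>0$, the next $n$ moves go once around the cycle. At least one $e_i$ has a nonzero unstable projection. So the second condition holds with $N=n$. \qed

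\section{Discussion}
\label{sec:discussion}

Let $\epsilon_n$ be the supremum of the numbers $\epsilon$ such that, on $n$ states, KL-learning converges almost surely for all costs whenever Hypothesis~\ref{hyp} holds and $\kappa(q)<1+\epsilon$. Theorem~\ref{thm} shows that $\epsilon_2=\infty$, that $\epsilon_n<\infty$ for $n\ge3$, and that
\[ \frac1{C_0n^3\log n}\le\epsilon_n\le\frac{160}n\qquad(n\ge80). \]
The tolerance for unequal visit frequencies is thus polynomial in $1/n$, uniformly over costs, temperatures and mixing times. We have not determined the exponent. A bound $\Var r=O(n)$ in Proposition~\ref{prop:variation}, which we have proved only for real spectrum, would show that $\epsilon_n$ has order $1/n$.

The conditions in Theorem~\ref{thm}(b) are sufficient, and we do not claim that they are necessary for a given problem. Outside them, part (a) still applies: almost surely, a run in which $\lambda_k$ converges has found the solution, and in any other run $\lambda_k$ crosses the true eigenvalue infinitely often.

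\begin{thebibliography}{99}
\bibitem{AZ} D. Antrobius and S. Zhang, On the divergence of differential temporal difference learning without local clocks, arXiv:2605.06874 (2026).
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.
\bibitem{BK} J. Bierkens and H. J. Kappen, KL-learning: Online solution of Kullback-Leibler control problems, arXiv:1112.1996 (2011).
\bibitem{BR} J. Bierkens and A. Ran, A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable?, \emph{Linear Algebra Appl.} 457 (2014), 191--208.
\bibitem{Bir} G. Birkhoff, Extensions of Jentzsch's theorem, \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.
\bibitem{BWZ} E. Blaser, J. Wang and S. Zhang, Almost sure convergence of differential temporal difference learning for average reward Markov decision processes, arXiv:2602.16629 (2026).
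\bibitem{Blo} P. Bloomfield, Lower bounds for renewal sequences and $p$-functions, \emph{Z. Wahrsch. Verw. Gebiete} 19 (1971), 271--273.
\bibitem{Bor} V. S. Borkar, Q-learning for risk-sensitive control, \emph{Math. Oper. Res.} 27 (2002), 294--311.
\bibitem{BMS} V. S. Borkar, R. Makhijani and R. Sundaresan, Asynchronous gossip for averaging and spectral ranking, arXiv:1309.7841 (2013).
\bibitem{CF} J. Coville and F. Fabre, Convergence to the equilibrium in a Lotka-Volterra ODE competition system with mutations, arXiv:1301.6237 (2013).
\bibitem{DD} N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 10 (1946), 167--184.
\bibitem{Goh} B. S. Goh, Global stability in many-species systems, \emph{Amer. Naturalist} 111 (1977), 135--143.
\bibitem{KS} R. B. Kellogg and A. B. Stephens, Complex eigenvalues of a non-negative matrix with a specified graph, \emph{Linear Algebra Appl.} 20 (1978), 179--187.
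\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, Springer, 2003.
\bibitem{McL} D. L. McLeish, A maximal inequality and dependent strong laws, \emph{Ann. Probab.} 3 (1975), 829--839.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II}, Springer, 1976.
\bibitem{RT} O. Raimond and P. Tarr\`es, Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes, arXiv:2311.02978 (2023).
\bibitem{Tod} E. Todorov, Linearly-solvable Markov decision problems, \emph{Advances in Neural Information Processing Systems} 19 (2007).
\end{thebibliography}

\end{document}
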